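# A Saturated Discrete-Time Lur'e Model with Long Delay Is Asymptotically Periodic at All Gains If and Only If Its Plant Has Linear Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-delayed Lur'e model is a discrete-time loop formed by a strictly proper, asymptotically stable plant of order $n$, a gain, a delay of $d$ steps, a washout filter, and a saturation. Paredes, Islam, Kouba, and Bernstein stated that its response is asymptotically periodic at every gain beyond the linear stability interval. This paper shows that, for every $d\ge 24n$, the plants with this property are exactly the linear-phase FIR plants. The bound on $d$ is optimal up to the constant factor. For linear-phase plants, at all delays and gains, every response converges exponentially to a sequence with an explicit period. In contrast, for almost every plant and all sufficiently large delays, there are uncountably many gains at which almost every small initial state gives a response that is not asymptotically periodic. For a first-order lag, this failure occurs on an open set of initial states at arbitrarily large gains.

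## I. Introduction

A system is self-excited if it sustains an oscillation under a constant input. The oscillation need not be periodic, and it is natural to ask which features of the system make it so.

The time-delayed Lur'e (TDL) model of [1] is a simple setting for this question. Theorem 3.2 of [1] states that, if the gain lies outside the closure of the linear stability interval and the initial plant state is nonzero, then the output converges to a nonconstant periodic sequence. The argument rests on a describing-function theorem, which concerns the existence of periodic solutions rather than convergence to them. As shown below, the statement is false for general plants, even if a null set of initial states is discarded.

Later work addresses different properties. Conditions under which almost every response is bounded and nonconvergent are given in [2], [3], and [2] exhibits a nonzero initial state whose response decays. Periodic solutions of relay loops are studied in [4], [5]. Necessary conditions and amplitude bounds for periodic solutions appear in [6], and nonlinearities that produce periodic solutions are constructed in [7]. These results do not determine whether all responses of the TDL model become periodic.

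The present paper proves the following.

1. For a plant of order $n$ and a delay $d\ge24n$, all responses at all gains are asymptotically periodic if and only if the plant has linear phase (Theorem 3.4).
2. For linear-phase plants, the convergence is exponential and the period is explicit, for every delay. This follows from a frequency-domain criterion, which also gives convergence for $\tanh$ and $\operatorname{atan}$ (Theorem 3.2 and Corollary 3.3).
3. Just beyond a regular endpoint of the stability interval, as defined in Section II, almost every small initial state is attracted to an invariant circle. For uncountably many gains, the resulting responses are not asymptotically periodic (Theorem 4.2). Almost every plant has a regular endpoint for all large delays.
4. Restricting [1, Theorem 3.2] to large gains does not repair it, even for a first-order lag (Proposition 4.4).

Several ideas are borrowed. The energy function in Section III extends the one used in [8] for binary threshold recurrences with symmetric weights. Deducing convergence from an error bound or a Łojasiewicz inequality is a technique from optimization [9], [10]. The frequency-domain criterion uses a boundary case of the O'Shea–Zames–Falb multipliers [11]. The necessity proof uses results on roots of unity on curves [12], [13]. Invariant circles arising from this type of bifurcation were studied for planar piecewise-linear maps in [14], and invariant cones are a standard tool [15].

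Section II studies the unit-circle poles of the linear model. Section III characterizes the plants with periodic response. Section IV constructs attracting aperiodic oscillations, and Section V treats bias generation.

A sequence is *asymptotically periodic* if its difference from some periodic, possibly constant, sequence tends to zero. We use the following facts from [15, Secs. 11.1–11.2]. Let $f\colon\mathbb R\to\mathbb R$ be a lift of an orientation-preserving circle homeomorphism. Then $\lim_{k\to\infty}f^k(t)/k$ exists, is independent of $t$, and is continuous in $f$ under uniform convergence. This limit divided by the length of the circle is the *rotation number*. It is rational if and only if there is a periodic orbit, and in that case every orbit is asymptotically periodic.

## II. Time-Delayed Linear Feedback Model

Let $G=N/D\neq0$ be a real, strictly proper, asymptotically stable transfer function, where $N$ and $D$ are coprime, $D$ is monic, $n\triangleq\deg D$, and $m\triangleq\deg N$. Unlike in [1], zeros on the unit circle are allowed. For a minimal realization $(A,B,C)$, a delay $d\ge0$, and a gain $\alpha\in\mathbb R$, consider

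$$x_{k+1}=Ax_k+\alpha Bu_k,\qquad y_k=Cx_k,\qquad e_k=y_{k-d}-y_{k-d-1}.\tag{1}$$

With $X_k\triangleq(x_k,y_{k-1},\dots,y_{k-d-1})$, this has the form $X_{k+1}=\mathcal AX_k+\alpha\mathcal Bu_k$, $e_k=\mathcal CX_k$. The characteristic polynomial of $\mathcal A$ is $z^{d+1}D(z)$, and

$$L_d(z)\triangleq\mathcal C(zI-\mathcal A)^{-1}\mathcal B=z^{-d-1}(z-1)G(z).$$

The *linear model* is (1) with $u_k=e_k$. Its characteristic polynomial is

$$p_{d,\alpha}(z)=z^{d+1}D(z)-\alpha(z-1)N(z).$$

Let $(\alpha_{d,\rm l},\alpha_{d,\rm u})$ be the largest interval containing $0$ on which $p_{d,\alpha}$ is asymptotically stable. It is bounded, and it agrees with the interval of [1] whenever the latter is defined. As in [1], let $\alpha_\infty\triangleq1/\max_{|z|=1}|L_0(z)|$.

A point $\lambda$ of the unit circle is a root of $p_{d,\alpha}$ if and only if $\alpha L_d(\lambda)=1$. Where $L_d\ne0$ on the unit circle, define the *group delay*

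$$\tau\triangleq-\frac{\rm d}{{\rm d}\theta}\angle L_d(e^{\jmath\theta})=-\operatorname{Re}\frac{zL_d'(z)}{L_d(z)},\qquad z=e^{\jmath\theta}.$$

If $\tau\neq0$ at a root $\lambda$, then $\lambda$ is simple. Differentiating $\alpha L_d(\lambda)=1$ along a simple root gives

$$\frac{{\rm d}\log\lambda}{{\rm d}\log|\alpha|}=\frac\kappa2,\qquad\kappa\triangleq-\frac{2L_d(\lambda)}{\lambda L_d'(\lambda)}.\tag{2}$$

If $\tau>0$ at $\lambda$, then $0<\operatorname{Re}\kappa\le2/\tau$.

The plant has *linear phase* if there exist $\nu\in\mathbb Z$ and $\sigma\in\{-1,1\}$ such that

$$G(1/z)=\sigma z^\nu G(z).\tag{3}$$

Since $G$ is asymptotically stable, (3) forces all of its poles to be zero. Hence (3) says that the impulse response is finite and satisfies $g_{\nu-i}=\sigma g_i$. In particular, $\nu\ge2$.

The next lemma combines the bound of Beukers and Smyth [12] with the theorem of Ihara, Serre, and Tate [13].

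**Lemma 2.1.** Let $F\in\mathbb C[z,w]$ be irreducible and have at least three terms, and let $V$ be the area of its Newton polygon. Then $F$ has at most $22V$ zeros whose coordinates are both roots of unity.

Let $\mathcal I_d$ be the set of gains $\alpha\notin[\alpha_{d,\rm l},\alpha_{d,\rm u}]$ for which $p_{d,\alpha}$ has a root on the unit circle that is not a root of unity.

**Theorem 2.2.** Assume that $G$ does not have linear phase.

*i*) If $d\ge24n$, then $\mathcal I_d$ is not empty.

*ii*) Every nonempty open interval $I$ disjoint from $[-\alpha_\infty,\alpha_\infty]$ meets $\mathcal I_d$ for all sufficiently large $d$.

**Proof.** Let $\mathcal Z_d$ be the set of points of the unit circle at which $L_d$ is real and nonzero. Each $z\in\mathcal Z_d$ is a root of $p_{d,\alpha}$ for $\alpha=1/L_d(z)$, and so this gain is not in $(\alpha_{d,\rm l},\alpha_{d,\rm u})$. We first show that

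$$1/L_d(z)\in\mathcal I_d\ \text{ for all but at most $48n$ points }z\in\mathcal Z_d.\tag{4}$$

Write $R(z)\triangleq G(1/z)/G(z)=R_1(z)/R_2(z)$, where $R_1$ and $R_2$ are coprime polynomials of degree at most $2n$. On the unit circle, $|R|=1$. Since $L_d(1/z)=-z^{2d+1}R(z)L_d(z)$, the set $\mathcal Z_d$ consists of the unit-circle solutions of

$$z^{2d+1}R(z)=-1\tag{5}$$

other than $1$ and the zeros of $G$.

The polynomial $F(z,w)\triangleq wR_2(z)-R_1(z)$ is irreducible, and its Newton polygon lies in $[0,2n]\times[0,1]$. It has at least three terms, since otherwise $R(z)=\pm z^\nu$, which is (3). If $z\in\mathcal Z_d$ is a root of unity, then so is $R(z)$ by (5). Lemma 2.1 thus implies that $\mathcal Z_d$ contains at most $44n$ roots of unity.

For fixed $\alpha$, the function $\alpha^2|z-1|^2|N(z)|^2-|D(z)|^2$ on the unit circle is a trigonometric polynomial of degree at most $n$ that is nonzero at $z=1$. Hence each of $\alpha_{d,\rm l}$ and $\alpha_{d,\rm u}$ arises from at most $2n$ points of $\mathcal Z_d$. This proves (4).

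To prove *i*), let $m_0$ be the number of zeros of $G$ on the unit circle. In the open unit disk, $G(1/z)$ has at least $n-m$ zeros and no poles, while $1/G$ has $n$ zeros and at most $m-m_0$ poles. The winding number of $R$ along the unit circle is therefore at least $2(n-m)+m_0\ge2+m_0$. Hence (5) has at least $2d+3+m_0$ distinct solutions on the unit circle. It follows that $\mathcal Z_d$ has at least $2d+2>48n$ elements, and (4) applies.

To prove *ii*), note that $|L_d|=|L_0|$ takes every value in $[0,1/\alpha_\infty]$ on the unit circle. Hence there is a closed arc of length $\omega>0$, independent of $d$, on which $L_d\ne0$ and $1/|L_d|\in\{|\alpha|:\alpha\in I\}$. The phase of $L_d$ changes by $d\omega+O(1)$ along this arc. For large $d$, the arc thus contains more than $48n$ points at which $1/L_d\in I$, and (4) applies. $\square$

An endpoint $\alpha_*\in\{\alpha_{d,\rm l},\alpha_{d,\rm u}\}$ is *regular* if the following conditions hold:

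- The only unit-circle roots of $p_{d,\alpha_*}$ are a simple pair $e^{\pm\jmath\theta}$.
- The number $\theta/\pi\in(0,1)$ is irrational.
- At these roots, $0<\operatorname{Re}\kappa<2$.

In the next result, "almost every" refers to Lebesgue measure on the $2n$ free coefficients of $N$ and $D$.

**Proposition 2.3.** For almost every plant of order $n$ and all sufficiently large $d$, at least one endpoint is regular.

**Proof.** Almost every plant has no zeros on the unit circle. For such a plant and all large $d$, we have $\tau>1$ on $(0,\pi]$. Every unit-circle root is then simple and satisfies $0<\operatorname{Re}\kappa<2$. Moreover, $1$ is never a root, and $-1$ is a root for at most one gain. It thus suffices to show that, for each $d$, the following two events are null.

The first is that $L_d(z)$ is real at some root of unity $z\ne\pm1$. For each of these countably many $z$, the condition

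$$\operatorname{Im}\big[z^{-d-1}(z-1)N(z)\overline{D(z)}\big]=0$$

is a polynomial equation in the coefficients. It is nontrivial because the argument of $G(z)$ varies with the coefficients.

The second is that $L_d$ takes the same nonzero real value at $z_i=e^{\jmath\theta_i}$, $i=1,2$, where $0<\theta_1<\theta_2\le\pi$ and $\tau\ne0$ at both points. For $n=1$ this is impossible, since $|L_d(e^{\jmath\theta})|$ is strictly increasing on $(0,\pi]$.

For $n\ge2$, the implicit function theorem continues each $\theta_i$, and the corresponding real gain $\alpha_i$, as a smooth function of the coefficients. Differentiating $\alpha_iL_d(z_i)=1$ in a direction $(\dot N,\dot D)$ gives

$$\frac{\dot\alpha_i}{\alpha_i}=-\frac{\operatorname{Re}[\kappa_i\xi(z_i)]}{\operatorname{Re}\kappa_i},\qquad\xi\triangleq\frac{D\dot N-N\dot D}{ND}.$$

By coprimeness, $D\dot N-N\dot D$ ranges over all real polynomials of degree at most $2n-1\ge3$. We can therefore choose $\xi(z_1)=1$ and $\xi(z_2)=0$, which shows that $\alpha_1=\alpha_2$ locally defines a hypersurface. Countably many such neighborhoods cover all triples $(G,\theta_1,\theta_2)$ in question, and thus the event is null. $\square$

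## III. Time-Delayed Lur'e Model with Periodic Response

The *TDL model* is (1) with $u_k=\mathcal N(e_k)$. Unless stated otherwise,

$$\mathcal N(e)=\operatorname{sat}(e)\triangleq\max\{-1,\min\{e,1\}\}.$$

Other saturation levels reduce to this one by scaling the state. We also consider *sigmoids*, meaning odd, bounded, real-analytic functions with $0<\mathcal N'\le\mathcal N'(0)=1$. Examples are $\tanh$ and $\operatorname{atan}$.

Since $\mathcal A$ is asymptotically stable, every trajectory is bounded, and $y$ is asymptotically periodic if and only if $X$ is. If $y$ converges, then $e\to0$, and thus $X\to0$.

Define $\Psi(u)\triangleq u^2/2$ on $[-1,1]$ for the saturation, and $\Psi(u)\triangleq\int_0^u\mathcal N^{-1}$ for a sigmoid. In both cases $\Psi$ is even. For $u=\mathcal N(e)$ and every $\tilde u$ in the range of $\mathcal N$,

$$\Psi(u)-\Psi(\tilde u)\le e(u-\tilde u)-\tfrac12(u-\tilde u)^2.\tag{6}$$

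For the saturation, (6) follows from $(e-u)(u-\tilde u)\ge0$. For a sigmoid, it follows from $\Psi''\ge1$.

The following lemma is the error bound used in Theorem 3.2.

**Lemma 3.1.** Consider either of the following cases.

*a*) $E$ is a quadratic form, $\mathcal K=[-1,1]^T$, and $g(\xi)$ is the vector of those partial derivatives $\partial_iE(\xi)$ for which $|\xi_i|<1$.

*b*) $E$ is real-analytic near a compact set $\mathcal K\subset\mathbb R^T$, and $g=\nabla E$.

Then there exist a finite set $\mathcal E\subset\mathbb R$, $K>0$, and $\vartheta\in(\frac12,1]$ such that

$$\operatorname{dist}(E(\xi),\mathcal E)\le K\|g(\xi)\|^{2\vartheta}\quad\text{for all }\xi\in\mathcal K.$$

In case *a*), one can take $\vartheta=1$, and $|E(\xi)|\le K\|g(\xi)\|^2$ in the interior of $\mathcal K$.

**Proof.** In case *a*), consider the relative interior of one of the finitely many faces of the cube. There, $g$ is the gradient of the restriction of $E$ to the affine hull of the face, and it extends to an affine map on that hull. If this map has no zero, then $\|g\|$ is bounded away from zero, and the estimate holds for large $K$.

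Otherwise, $E$ is constant on the zero set, and we place this constant in $\mathcal E$. The zero $\xi^0$ nearest to $\xi$ satisfies $\|\xi-\xi^0\|\le K\|g(\xi)\|$ and $|E(\xi)-E(\xi^0)|\le\frac12\|g(\xi)\|\|\xi-\xi^0\|$. For the interior of the cube, the constant is $E(0)=0$.

In case *b*), the Łojasiewicz gradient inequality (see [10]) states that $|E(\xi)-E(\xi^0)|\le K\|\nabla E(\xi)\|^{2\vartheta}$ near each point $\xi^0$, for some $K$ and $\vartheta\in(\frac12,1]$. Cover $\mathcal K$ by finitely many such neighborhoods and take the smallest exponent. $\square$

**Theorem 3.2.** Let $\mathcal N$ be the saturation or a sigmoid. Let $T\ge1$ be an integer, let $\varepsilon\in\{-1,1\}$, and assume that

$$\sup_{|z|=1,\ z^T\ne\varepsilon}\ \operatorname{Re}\frac{\alpha L_d(z)}{1-\varepsilon z^{-T}}<\frac12.\tag{7}$$

*i*) For every $X_0$, there is a sequence $y^\infty$ such that $y^\infty_{k+T}=\varepsilon y^\infty_k$ and $y_k-y_k^\infty\to0$. For the saturation, the convergence is exponential.

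*ii*) If $\alpha\in(\alpha_{d,\rm l},\alpha_{d,\rm u})$, then $y^\infty=0$.

*iii*) For the saturation and all sufficiently small $X_0$ outside the stable subspace of the linear model, $y^\infty$ is nonconstant.

**Proof.** The case $\alpha=0$ is immediate, so assume that $\alpha\ne0$.

*Decomposition of the loop.* Let $z_0^T=\varepsilon$. At $z=z_0e^{\jmath t}$, the expression in (7) equals $\alpha\operatorname{Im}L_d(z_0)/(Tt)+O(1)$ as $t\to0$. Since $t$ can have either sign, $L_d(z_0)$ is real.

For $0\le i\le T$, let $c_i$ be $\frac1T\sum_{z^T=\varepsilon}L_d(z)z^i$, halved when $i=0$ or $i=T$. These numbers are real and satisfy $c_{T-i}=\varepsilon c_i$. By Fourier inversion, $P(z)\triangleq\sum_{i=0}^Tc_iz^{-i}$ agrees with $L_d$ at the roots of $z^T=\varepsilon$. Hence

$$L_d=P+(1-\varepsilon z^{-T})Q,$$

where $Q$ is proper and its nonzero poles are poles of $L_d$. Since $P(1/z)=\varepsilon z^TP(z)$, the function $P/(1-\varepsilon z^{-T})$ is imaginary on the unit circle. Thus (7) gives $\varrho>0$ such that

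$$\operatorname{Re}\big[\tfrac12-\alpha Q(z)\big]\ge\varrho\quad\text{for }|z|=1.\tag{8}$$

Let $\omega_k\triangleq\mathcal C\mathcal A^kX_0$ for $k\ge0$, and set $u_k=e_k=\omega_k=0$ for $k<0$. Define $r_k\triangleq u_k-\varepsilon u_{k-T}$. Viewing transfer functions as causal convolutions, we have

$$e=\alpha Pu+\alpha Qr+\omega.\tag{9}$$

Fix $\gamma\in(0,1)$ larger than the spectral radius of $\mathcal A$, and, for $k\ge0$, define

$$a_k\triangleq\gamma^k\|X_0\|^2+\sum_{i<k}\gamma^{k-i}r_i^2.$$

Below, $K$ denotes constants that are independent of time and, for the saturation, of $X_0$. For $t\ge k-T$, the Cauchy–Schwarz inequality shows that $\omega_t$, and the contribution of $(r_i)_{i<k}$ to $(Qr)_t$, are bounded in magnitude by

$$K\gamma^{t-k}\sqrt{a_k}.\tag{10}$$

*Energy estimate.* Define

$$E(\xi)\triangleq\sum_{i=1}^T\Psi(\xi_i)-\alpha\sum_{1\le i\le l\le T}c_{l-i}\xi_i\xi_l,\qquad V_k\triangleq E(u_{k-T},\dots,u_{k-1}).$$

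From step $k$ to step $k+1$, the double sum changes by

$$u_k\sum_{i=0}^{T-1}c_iu_{k-i}-\varepsilon u_{k-T}\sum_{i=1}^{T}c_iu_{k-i}=r_k(Pu)_k,$$

where $c_{T-i}=\varepsilon c_i$ has been used. Hence (6) and (9) give

$$V_{k+1}-V_k\le-r_k\big[(\tfrac12-\alpha Q)r\big]_k+r_k\omega_k.$$

Sum this inequality over the steps $k,\dots,l-1$. Apply (8) and Parseval's identity to $r$ truncated to these steps, and bound the remaining terms by (10). With $\Sigma\triangleq\sum_{i=k}^{l-1}r_i^2$, the result is

$$V_l-V_k\le-\varrho\Sigma+K\sqrt{a_k\Sigma}.$$

Therefore,

$$\frac\varrho2\sum_{i=k}^{l-1}r_i^2\le V_k-V_l+Ka_k.\tag{11}$$

Since $V$ is bounded, $r$ is square summable. Hence $a_k\to0$ and $V_{k+1}-V_k\to0$.

*Gradient estimate.* For $k-T\le t<k$, the partial derivative of $E(u_{k-T},\dots,u_{k-1})$ with respect to $u_t$ is

$$\Psi'(u_t)-\alpha\sum_{i=k-T}^{t}c_{t-i}u_i-\alpha\sum_{i=t}^{k-1}c_{i-t}u_i.$$

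Substituting $u_i=\varepsilon u_{i-T}+r_i$ in the last sum turns this into

$$\Psi'(u_t)-\alpha(Pu)_t-\alpha\sum_{i=t}^{k-1}c_{i-t}r_i.$$

We have $\Psi'(u_t)=e_t$ for a sigmoid, and also for the saturation when $|u_t|<1$. In these cases, (9) and (10) bound the derivative in magnitude by $K\sqrt{a_k}$.

For a sigmoid, $u$ remains in a compact subset of the range of $\mathcal N$. Lemma 3.1 thus applies in both cases and gives $\operatorname{dist}(V_k,\mathcal E)\le Ka_k^\vartheta$. Since $\mathcal E$ is finite and $V_{k+1}-V_k\to0$, the sequence $V_k$ has a limit $V_\infty$, and $|V_k-V_\infty|\le Ka_k^\vartheta$ for large $k$.

To prove *i*), define $b_k\triangleq a_k+\sum_{i\ge k}r_i^2$. Letting $l\to\infty$ in (11) and using $a_{k+1}=\gamma(a_k+r_k^2)$ gives

$$b_k\le Ka_k^\vartheta\ \text{ for large }k,\qquad b_{k+1}\le b_k-(1-\gamma)a_k\ \text{ for all }k.\tag{12}$$

If $\vartheta=1$, then $b_k$ decays exponentially, and so does $r_k$. In general, let $\chi\triangleq1-1/(2\vartheta)\in(0,\frac12]$. If $X_0\ne0$, then $a_k>0$, and concavity and (12) imply, for large $k$,

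$$b_k^\chi-b_{k+1}^\chi\ge\chi(1-\gamma)b_k^{\chi-1}a_k\ge\sqrt{a_k}/K.$$

Hence $\sum\sqrt{a_k}<\infty$, and thus $\sum|r_k|<\infty$. Consequently, $u_k^\infty\triangleq\lim_{i\to\infty}\varepsilon^iu_{k+iT}$ exists and satisfies

$$u^\infty_{k+T}=\varepsilon u^\infty_k,\qquad|u_k-u_k^\infty|\le\sum_{i>k}|r_i|.$$

Statement *i*) follows, with $y^\infty$ the steady-state response of $\alpha G$ to $u^\infty$.

To prove *ii*), write $u_k^\infty=\sum_{z^T=\varepsilon}\hat u_zz^k$. Passing to the limit in $u_k^2\le u_ke_k$ and summing over $T$ steps gives

$$\sum_{z^T=\varepsilon}\big(1-\alpha L_d(z)\big)|\hat u_z|^2\le0.$$

Each real number $\alpha L_d(z)$ is less than $1$, since otherwise $z$ would be a root of $p_{d,1/L_d(z)}$ with $1/L_d(z)$ in the stability interval. Hence $u^\infty=0$.

To prove *iii*), suppose that $y^\infty$ is constant. Then $X_k\to0$ and $V_\infty=0$. Suppose also that $|u_i|<1$ for all $i<k$. The last assertion of Lemma 3.1 gives $|V_i|\le Ka_i$ for $0\le i\le k$, and so (11) gives $b_i\le Ka_i$ for these $i$. By the second inequality in (12), $b_0,\dots,b_k$ decay from $b_0\le K\|X_0\|^2$ at a geometric rate independent of $X_0$ and $k$. Therefore,

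$$|u_k|\le\sum_{i=0}^k|r_i|\le\sum_{i=0}^k\sqrt{b_i}\le K\|X_0\|.$$

If $K\|X_0\|<1$, induction shows that the trajectory never saturates. It is then a trajectory of the linear model that tends to zero, and thus $X_0$ lies in the stable subspace. $\square$

**Corollary 3.3.** Assume that $G$ satisfies (3), let $d\ge0$, and let $\mathcal N$ be the saturation or a sigmoid. Then the conclusions of Theorem 3.2 hold for all $\alpha\in\mathbb R$, with

$$T=2d+1+\nu,\qquad\varepsilon=-\sigma.$$

Now let $\alpha\notin[\alpha_{d,\rm l},\alpha_{d,\rm u}]$. For the saturation, $y^\infty$ is nonconstant for all sufficiently small $X_0$ outside a proper subspace. For a sigmoid, it is nonconstant for almost all $X_0$.

**Proof.** By (3), $L_d(1/z)=\varepsilon z^TL_d(z)$. Hence the expression in (7) is identically zero.

The same identity gives $\tau=T/2$. By (2), every unit-circle root moves outward as $|\alpha|$ increases. Thus $p_{d,\alpha}$ has a root outside the closed unit disk whenever $\alpha\notin[\alpha_{d,\rm l},\alpha_{d,\rm u}]$. The claim for the saturation now follows from Theorem 3.2 *iii*).

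For a sigmoid, we use the following case of [3, Theorem 3.6]. Consider a minimal, asymptotically stable linear system with a zero at $1$, in feedback with a $C^1$ function that vanishes at $0$. If the closed-loop Jacobian is everywhere nonsingular and has spectral radius greater than $1$ at the origin, then almost no trajectory converges. Here $D=z^n$ and $N(0)\ne0$. Hence $(\mathcal A,\alpha\mathcal B,\mathcal C)$ is minimal, and the Jacobian determinant is $\pm\alpha\mathcal N'(e)N(0)\ne0$. $\square$

Small initial states in the stable subspace decay, so they must be excluded from any claim that the limit is nonconstant. The main result shows that, for long delays, no other plants have the periodicity property of Corollary 3.3.

**Theorem 3.4.** Let $\mathcal N=\operatorname{sat}$ and $d\ge24n$. The following statements are equivalent.

*i*) For every $\alpha\notin[\alpha_{d,\rm l},\alpha_{d,\rm u}]$ and every initial state with $x_0\ne0$, the output is asymptotically periodic.

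*ii*) For every $\alpha\in\mathbb R$ and every initial state, the output converges exponentially to a periodic sequence.

*iii*) $G$ has linear phase.

Furthermore, let $I$ be a nonempty open interval disjoint from $[-\alpha_\infty,\alpha_\infty]$. If, for infinitely many delays, all responses at all gains in $I$ are asymptotically periodic, then $G$ has linear phase.

**Proof.** Corollary 3.3 shows that *iii*) implies *ii*), and *ii*) implies *i*).

Now assume that $G$ does not have linear phase, and let $\alpha\in\mathcal I_d$. The linear model has an eigenvalue $e^{\jmath\theta}$ with $\theta/\pi$ irrational. The corresponding mode has nonzero output, since otherwise $e$ would vanish along it and $e^{\jmath\theta}$ would be an eigenvalue of $\mathcal A$.

Scaling this mode and taking its real part gives a trajectory with $y_k=\frac12\cos k\theta$ and $|e_k|\le1$. This is also a trajectory of the TDL model, and $x_0\ne0$. Its output has infinitely many limit points and thus is not asymptotically periodic. Both remaining claims now follow from Theorem 2.2. $\square$

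**Example 3.5.** For the plant $G(z)=1/z$ simulated in [1], $\nu=2$ and $\sigma=1$. Every response converges exponentially to a sequence satisfying $y^\infty_{k+2d+3}=-y^\infty_k$. Its frequencies are therefore odd multiples of $\pi/(2d+3)$, regardless of the gain. This agrees with the spectral peaks reported in [1] at $\pi/3$ for $d=0$ and at $\pi$ for $d=1$. $\diamond$

**Example 3.6.** Let $l\ge1$, $d=l-1$, and

$$G(z)=\frac{z^l(1+z+\dots+z^{l-1})}{z^{2l}+\frac12z^l+\frac12}.$$

This plant is asymptotically stable, has order $n=2l$, and does not have linear phase. Here $L_d(z)=(z^l-1)/D(z)$, and, for $z=e^{\jmath\theta}$,

$$\operatorname{Re}\frac{L_d(z)}{1+z^{-l}}=-\operatorname{Re}\frac{L_d(z)}{1+z^{-2l}}=\frac{1-\cos l\theta}{2|D(z)|^2}\ge0.$$

Thus (7) holds with $(T,\varepsilon)=(l,-1)$ for $\alpha\le0$ and with $(T,\varepsilon)=(2l,-1)$ for $\alpha\ge0$. All responses at all gains are asymptotically periodic, although $d=n/2-1$. Hence the bound $24n$ in Theorem 3.4 cannot be replaced by one that is $o(n)$. $\diamond$

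## IV. Time-Delayed Lur'e Model with Aperiodic Response

The aperiodic responses in the proof of Theorem 3.4 use special initial states. This section gives aperiodic responses for open sets of initial states. Throughout, $\mathcal N=\operatorname{sat}$.

Let $\alpha_*$ be a regular endpoint with roots $e^{\pm\jmath\theta}$. Let $\alpha$ range over $\mathcal J\triangleq\{(1+t)\alpha_*:0\le t\le t_0\}$, where $t_0>0$ is small. Let $\lambda$ be the root of $p_{d,\alpha}$ that continues $e^{\jmath\theta}$. By (2), $|\lambda|>1$ for $\alpha\ne\alpha_*$.

Define $q\triangleq e-\operatorname{sat}(e)$. Separating $\lambda$ and $\bar\lambda$ from the other eigenvalues gives coordinates $(\zeta,w)\in\mathbb C\times\mathbb R^{n+d-1}$, continuous in $\alpha$, in which one step of the TDL model is

$$\zeta^+=\lambda(\zeta-\kappa q),\qquad w^+=Sw-bq,\qquad e=\operatorname{Re}\zeta+cw.\tag{13}$$

The coefficient $\kappa$ is the one in (2). Indeed, the transfer function from $q$ to $e$ is $-\alpha L_d/(1-\alpha L_d)$, whose residue at $\lambda$ is $L_d(\lambda)/L_d'(\lambda)=-\lambda\kappa/2$.

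Choose a norm and constants $\gamma\in(0,1)$ and $b_0>0$ such that $\|S\|\le\gamma^2$, $|cw|\le\|w\|$, and $\|b\|\le b_0$ on $\mathcal J$. Let $\kappa_*$ be the value of $\kappa$ at $\alpha_*$, and define $\delta\triangleq1-|1-\operatorname{Re}\kappa_*|\in(0,1]$.

We need a continuous, positive, $\pi$-periodic weight $\mu$ such that

$$\gamma\mu(\phi+\theta)\le\mu(\phi)\ \text{ for all }\phi,\qquad b_0\mu(\theta)\le\delta/4,\qquad(1-\gamma)\mu(0)\ge4.\tag{14}$$

To construct it, let $\mu_0\triangleq\delta/(4b_0)$ and $\mu_1\triangleq4/(1-\gamma)$, and choose $J\ge0$ with $\gamma^{J+1}\mu_1\le\mu_0$. Since $\theta/\pi$ is irrational, there is a continuous, $\pi$-periodic $\psi\colon\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi(i\theta)=0$ for $1\le i\le J+1$. Then (14) holds for

$$\mu(\phi)\triangleq\max\Big\{\mu_0,\ \max_{0\le i\le J}\gamma^i\mu_1\psi(\phi+i\theta)\Big\}.$$

Write $\zeta=e^{\rho+\jmath\phi}$, where $\phi\in\mathbb R$ is not reduced modulo $2\pi$, and define

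$$\mathcal R_\eta\triangleq\{(\rho,\phi,w):|\rho|\le\eta,\ \|w\|\le\eta\}.$$

On $\mathcal R_\eta$ we have $q=O(\eta)$, and the first equation of (13) becomes

$$\rho^++\jmath\phi^+=\rho+\jmath\phi+\log\lambda+\log(1-\kappa q/\zeta).\tag{15}$$

For an ordered pair of points, $\Delta$ denotes the difference between them. Unmarked quantities belong to the first point, and tildes mark the second. Define

$$h\triangleq|\Delta\rho|+\mu(\phi)\|\Delta w\|.$$

Given $\ell>0$, call the pair *flat* if $h<\ell|\Delta\phi|$, and *steep* otherwise.

**Lemma 4.1.** There exist $a_0,\ell\in(0,1)$ such that, for all sufficiently small $\eta$ and $t_0$, all $\alpha\in\mathcal J$, and all pairs in $\mathcal R_\eta$, the following hold.

*i*) The image of a flat pair is flat, and $\Delta\phi^+$ has the sign of $\Delta\phi$.

*ii*) A steep pair satisfies $h^+\le(1-a_0|q|)h$.

**Proof.** Here $o(1)$ denotes quantities that tend to zero uniformly as $\eta,t_0\to0$. The constant $\ell$ is chosen below independently of $\eta$ and $t_0$.

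If $|\Delta\phi|>\sqrt\eta$, then the pair is flat and *i*) holds, because $h$, $h^+$, and $\Delta\phi^+-\Delta\phi$ are $O(\eta)$. Assume henceforth that $|\Delta\phi|\le\sqrt\eta$.

Write $\Delta q=s\Delta e$ with $s\in[0,1]$. If $\Delta e=0$, take $s=1$ when $q\ne0$ and $s=0$ otherwise. Since $|e|,|\tilde e|\le2$, we have $s\ge|q|/4$.

If $s=0$, then $q=\tilde q=0$. In this case $\Delta\rho$ and $\Delta\phi$ are unchanged, and the first inequality in (14) gives $h^+\le h$. Both claims follow.

Now let $s>0$. One of the points saturates, so both angles are within $o(1)$ of the same multiple of $\pi$. By the symmetry $(\rho,\phi,w)\mapsto(\rho,\phi+\pi,-w)$, we may assume that this multiple is $0$. With $M\triangleq h+|\Delta\phi|$, it follows that

$$\Delta e=\Delta\rho+c\Delta w+o(1)M.$$

If $q$ and $\tilde q$ are both nonzero, then $s=1$. Hence $\min\{|q|,|\tilde q|\}=o(1)s$, and thus $\Delta(q/\zeta)=s\Delta e+o(1)sM$. Now (15) gives

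$$\Delta\rho^++\jmath\Delta\phi^+=\Delta\rho+\jmath\Delta\phi-s\kappa_*(\Delta\rho+c\Delta w)+o(1)sM.\tag{16}$$

Since $|1-s\operatorname{Re}\kappa_*|\le1-s\delta$, (13) and (16) imply

$$|\Delta\rho^+|\le(1-s\delta)|\Delta\rho|+2s\|\Delta w\|+o(1)sM,$$

$$\|\Delta w^+\|\le\gamma^2\|\Delta w\|+b_0s\big(|\Delta\rho|+\|\Delta w\|\big)+o(1)sM.$$

Since $\phi=o(1)$ and $\phi^+=\theta+o(1)$, (14) gives $b_0\mu(\phi^+)\le\delta/4+o(1)$ and $\gamma^2\mu(\phi^+)\le\mu(\phi)-3$. Therefore,

$$h^+\le h-\tfrac34s\big(\delta|\Delta\rho|+\|\Delta w\|\big)+o(1)sM.$$

Together with the imaginary part of (16), this gives constants $a_1\in(0,\frac14)$ and $K_1\ge1$, independent of $\eta$ and $t_0$, such that

$$h^+\le(1-2a_1s)h+o(1)s|\Delta\phi|,\qquad|\Delta\phi^+-\Delta\phi|\le K_1sh+o(1)s|\Delta\phi|.$$

Set $\ell\triangleq a_1/(2K_1)$ and $a_0\triangleq a_1/4$. A flat pair satisfies $h^+<(1-a_1s)\ell|\Delta\phi|$ and $|\Delta\phi^+-\Delta\phi|\le a_1s|\Delta\phi|$, which proves *i*). A steep pair satisfies $h^+\le(1-a_1s)h$, which proves *ii*). $\square$

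**Theorem 4.2.** Let $\alpha_*$ be a regular endpoint. There exist $t_0>0$, a neighborhood $U$ of the origin, and a continuous function $\varpi$ on $\mathcal J$ with $\varpi(\alpha_*)=\theta/(2\pi)$ such that the following hold for all $\alpha\in\mathcal J\setminus\{\alpha_*\}$.

*i*) The TDL model has an invariant Lipschitz circle $\Lambda_\alpha$, on which it is an orientation-preserving homeomorphism with rotation number $\varpi(\alpha)$.

*ii*) Let $X_0\in U$ lie outside the stable subspace of the linear model, which has codimension two. Then there is a trajectory $\tilde X$ on $\Lambda_\alpha$ such that $X_k-\tilde X_k\to0$.

*iii*) For these initial states, $y$ is asymptotically periodic if and only if $\varpi(\alpha)$ is rational.

Furthermore, every neighborhood of $\alpha_*$ contains uncountably many $\alpha\in\mathcal J$ for which $\varpi(\alpha)$ is irrational.

**Proof.** Fix $\eta<\log\frac43$ as in Lemma 4.1. We reduce $t_0$ as needed.

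*Trapping region.* Define

$$Z\triangleq\max\{\rho,0\}+\mu(\phi)\|w\|,\qquad\mathcal K_r\triangleq\{\rho\ge-\eta,\ Z\le r\}.$$

For small $r>0$, we have $\mathcal K_{2r}\subset\mathcal R_\eta$, and $\rho^+\ge-\eta$ on $\mathcal K_{2r}$ for all $\alpha\in\mathcal J$. Indeed, $q=0$ gives $\rho^+\ge\rho$. If $q\ne0$, then $e^\rho>1-\|w\|$ and $q=O(r)$, so that $\rho^+\ge-O(r)$. Fix such an $r$.

Let $\alpha=\alpha_*$. Pair a point $(\rho,\phi,w)\in\mathcal K_r$ with $(\min\{\rho,0\},\phi,0)$, which is simply rotated by (13). The pair is steep and has $h=Z$. Lemma 4.1 gives

$$Z^+\le h^+\le(1-a_0|q|)Z.$$

Hence trajectories remain in $\mathcal K_r$, and $Z_k$ decreases to a limit. If the limit were positive, then $q_k\to0$, $w_k\to0$, $\rho_k$ would have a positive limit, and $\phi_{k+1}-\phi_k\to\theta$. Since $\theta/\pi$ is irrational, $\limsup|\cos\phi_k|=1$, which contradicts $q_k\to0$. Thus $Z_k\to0$.

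The set $\mathcal K_r$ is compact modulo $2\pi$. By Dini's theorem, there is $k_0\ge1$ such that $Z_{k_0}\le r/2$ for all initial points in $\mathcal K_r$. By continuity in $\alpha$, for small $t_0$ and all $\alpha\in\mathcal J$, these trajectories satisfy $Z_k\le2r$ for $k\le k_0$, and $Z_{k_0}\le r$. Repeating the argument shows that every trajectory starting in $\mathcal K_r$ remains in $\mathcal R_\eta$.

*Proof of i).* Let $\alpha\ne\alpha_*$. Along any forward or backward half-trajectory in $\mathcal R_\eta$,

$$\sum|q_k|=\infty.\tag{17}$$

Otherwise, (15) would give $\rho_{k+1}-\rho_k\to\log|\lambda|>0$, whereas $\rho$ is bounded.

Let $\Lambda_\alpha$ be the set of points on bi-infinite trajectories contained in $\mathcal R_\eta$. Suppose that two such trajectories form a steep pair at step $0$. By Lemma 4.1 *i*), the pair is steep at all earlier steps. Since $h$ is bounded, Lemma 4.1 *ii*) and (17) give $h_0=0$, and so the two points coincide. Hence distinct points of $\Lambda_\alpha$ form a flat pair.

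Every angle occurs in $\Lambda_\alpha$. To see this, iterate the line $\{(0,\phi,0):\phi\in\mathbb R\}\subset\mathcal K_r$ for $l$ steps. The final angle is continuous in $\phi$ and increases by $2\pi$ when $\phi$ does, so it attains any prescribed value. Shift the corresponding trajectory so that step $l$ becomes step $0$, and take a diagonal limit as $l\to\infty$.

Thus $\Lambda_\alpha$ is the graph of a $2\pi$-periodic Lipschitz function of $\phi$. The induced map $f_\alpha$ of the angle is continuous, satisfies $f_\alpha(\phi+2\pi)=f_\alpha(\phi)+2\pi$, and is strictly increasing by Lemma 4.1 *i*). Let $\varpi(\alpha)$ be its rotation number.

Limits of bi-infinite trajectories in $\mathcal R_\eta$ are again such trajectories. Hence the function defining $\Lambda_\alpha$ has a closed graph as a function of $(\alpha,\phi)$. Since it is bounded, it is continuous, and so is $\varpi$.

For any $\eta'\in(0,\eta)$ and all $\alpha$ close enough to $\alpha_*$, the same construction gives a graph over all angles inside $\mathcal R_{\eta'}$. This graph is contained in $\Lambda_\alpha$ and therefore equals it. By (15), $f_\alpha(\phi)-\phi\to\theta$ uniformly as $\alpha\to\alpha_*$. Hence $\varpi$ extends continuously with $\varpi(\alpha_*)=\theta/(2\pi)$.

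*Proof of ii).* Choose $U$ so that $|\zeta|\le\frac14$ and $\|w\|\le\frac14$ on $U$ for all $\alpha\in\mathcal J$. The stable subspace is $\{\zeta=0\}$, so let $\zeta_0\ne0$.

The motion is linear while $|\zeta|\le\frac34$. This lasts at least $\log3/\log|\lambda|$ steps, after which $w$ is as small as desired if $t_0$ is small. The motion therefore remains linear until the first step at which $\rho\ge-\eta$, and the state at that step belongs to $\mathcal K_r$. Relabel this step as $0$.

For each $l\ge0$, pair the trajectory with the trajectory on $\Lambda_\alpha$ that has the same angle at step $l$. The pair is steep at step $l$, and hence at steps $0,\dots,l$. In particular, the initial angles of these comparison trajectories are bounded. A subsequential limit is a trajectory on $\Lambda_\alpha$ for which the pair is steep at every step. Lemma 4.1 *ii*) and (17) give $h_k\to0$, and thus $\Delta\phi_k\to0$.

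*Proof of iii).* If $\varpi(\alpha)$ is rational, then $\tilde X$ is asymptotically periodic, and so is $y$. Conversely, if $y$ is asymptotically periodic, then so are $X$ and $\tilde X$. Thus $\Lambda_\alpha$ contains a periodic orbit, and $\varpi(\alpha)$ is rational.

Finally, consider any nondegenerate subinterval of $\mathcal J$ that contains $\alpha_*$. On it, $\varpi$ either equals the irrational number $\theta/(2\pi)$ throughout or takes an interval of values. In both cases, it is irrational at uncountably many gains. $\square$

By Proposition 2.3, Theorem 4.2 applies to almost every plant for all sufficiently large delays.

**Example 4.3.** Let $G(z)=1/(z-\frac12)$ and $d=1$, so that $p_{1,\alpha}(z)=z^3-\frac12z^2-\alpha z+\alpha$. The root $-1$ occurs at $\alpha=\frac34$. A nonreal pair $e^{\pm\jmath\theta}$ occurs exactly when

$$\alpha^2-\tfrac12\alpha-1=0,\qquad2\cos\theta=\alpha+\tfrac12.$$

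Hence $\alpha_{1,\rm l}=(1-\sqrt{17})/4$, where $2\cos\theta=(3-\sqrt{17})/4$. The latter is not an algebraic integer, so $\theta/\pi$ is irrational. Since $\tau>\frac32$, this endpoint is regular. Thus the conclusion of [1, Theorem 3.2] fails for uncountably many gains and almost all small initial states. $\diamond$

The next result gives aperiodic responses at arbitrarily large gains.

**Proposition 4.4.** Let $G(z)=1/(z-a)$, where $0<a<1$, and let $d\ge0$. There is a nonempty open set $U$ of initial states with the following property: beyond every bound, there are uncountably many gains $\alpha>0$ at which no initial state in $U$ gives an asymptotically periodic output. For $d=0$, one can take $U=\mathbb R^2\setminus\{0\}$.

**Proof.** Let $\alpha\ge2/(a^{d+2}(1-a))$. For $k\ge d+1$,

$$e_{k+1}=ae_k+\alpha(u_{k-d}-u_{k-d-1}).\tag{18}$$

Call a step $k\ge d+1$ *settled* with sign $s\in\{-1,1\}$ if $u_{k-d-1}=\dots=u_{k-1}=s$ and $se_k\ge a$. Define its *clock* by $t\triangleq k+\log_{1/a}(se_k)$. If $se_k\ge1$, then the next step is settled with the same sign and clock. We may therefore advance to a step at which $x\triangleq se_k\in[a,1]$.

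By symmetry, take $s=1$, and number the steps from this one. Then (18) gives

$$e_l=a^lx-\alpha\sum_{i=0}^{l-d-1}a^{l-d-1-i}(u_{i-1}-u_i).\tag{19}$$

Hence $u_i=a^ix$ for $0\le i\le d$, and

$$u_{d+1}=\operatorname{sat}\big(a^{d+1}x-\alpha(1-x)\big)\le a^{d+1}x.$$

In particular, $u_0-u_1\ge a(1-a)$. For $d+2\le l\le2d+3$, induction shows that the summands in (19) are nonnegative and that $e_l\le1-\alpha a^{d+2}(1-a)\le-1$. Thus $u$ passes monotonically from $1$ to $-1$, and step $2d+3$ is settled with sign $-1$.

Summation by parts in (19) gives $-e_{2d+3}=H(x)$, where

$$H(x)\triangleq\alpha\Big[1+a^{d+2}+(1-a)\big((d+1)a^{d+1}x+u_{d+1}\big)\Big]-a^{2d+3}x.$$

This function is continuous and strictly increasing on $[a,1]$, and $H\ge\alpha a-1$. Since $u_{d+1}=-1$ at $x=a$ and $u_{d+1}=a^{d+1}$ at $x=1$, substitution gives $H(a)=aH(1)$.

In the original numbering, each sign reversal therefore changes the clock from $t$ to

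$$f_\alpha(t)\triangleq k+2d+3+\log_{1/a}H(a^{k-t}),\qquad t\in[k-1,k],\quad k\in\mathbb Z.$$

The map $f_\alpha$ is continuous and strictly increasing, and $f_\alpha(t+1)=f_\alpha(t)+1$. Its rotation number $\varpi(\alpha)=\lim_{i\to\infty}f_\alpha^i(t)/i$ is continuous in $\alpha$ and tends to infinity as $\alpha\to\infty$. Hence it is irrational at uncountably many gains beyond every bound.

Along a trajectory with a settled step, the passages of $u$ between $1$ and $-1$ have asymptotic density $1/\varpi(\alpha)$. Suppose that $y$ is asymptotically periodic, so that $u$ converges to a periodic sequence $u^\infty$. Choose $r\in(0,1)$ different from all $|u^\infty_k|$. The sets of steps at which $u_k>r$ and $u_k<-r$ are then eventually periodic. Since each passage is monotone, the density of passages is rational. This is impossible when $\varpi(\alpha)$ is irrational.

Let $U$ be defined by $y_0<1$ and $y_{-i}-y_{-i-1}>1$ for $0\le i\le d$. On $U$ we have $e_0,\dots,e_{d+1}>1$, and so step $d+1$ is settled.

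Finally, let $d=0$. A nonzero state remains nonzero, and both roots of $p_{0,\alpha}(z)=z^2-(a+\alpha)z+\alpha$ lie outside the unit circle. Since trajectories are bounded, every nonzero trajectory has $u_k=s\in\{-1,1\}$ for some $k\ge1$. Then (18) gives $se_{k+1}\ge a$, and step $k+1$ is settled. $\square$

## V. Time-Delayed Lur'e Model with Bias Generation

The bias-generation mechanism of [1] replaces the first equation in (1) by

$$x_{k+1}=Ax_k+B(\beta+u_k)v,$$

where $\beta$ and the input $v$ are constant. Subtracting $(I-A)^{-1}B\beta v$ from $x_k$, and $\bar y\triangleq v\beta G(1)$ from every output value, leaves $e$ unchanged and gives the TDL model with $\alpha=v$. Hence the preceding results apply to $y-\bar y$. For linear-phase plants, they show that the bias formula stated in [1] is exact.

**Corollary 5.1.** Assume that $G$ has linear phase, and let $\mathcal N$ be the saturation or a sigmoid. For all $d$, $v$, $\beta$, and initial states, the output converges to a periodic sequence whose mean is $v\beta G(1)$.

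**Proof.** By Corollary 3.3, the limit is $\bar y+y^\infty$. The mean of $y^\infty$ is $vG(1)$ times the mean of $u^\infty$. If $\sigma=1$, then $u^\infty_{k+T}=-u^\infty_k$, and so $u^\infty$ has zero mean. If $\sigma=-1$, then (3) gives $G(1)=0$. $\square$

## VI. Conclusions and Future Extensions

For delays $d\ge24n$, the asymptotic periodicity stated in [1, Theorem 3.2] holds exactly for linear-phase plants. For these plants it holds at every delay and gain, with exponential convergence, an explicit period, and an exact bias. For almost every plant with a sufficiently long delay, it fails on an open set of initial states at uncountably many gains.

Three questions are left open here. For $d<24n$, Example 3.6 shows that other plants can be asymptotically periodic at all gains, and these have not been classified. For the saturation, nonconstancy of the limit was proved only for initial states near the origin. Finally, the measure of the sets of aperiodic gains in Section IV has not been determined.
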